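# LEAST SOLUTIONS OF MULTI-VALUED MIXED COMPLEMENTARITY PROBLEMS WITH SEVERAL COMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible complementarity problem with a continuous Z-mapping has a least solution. Allevi, Gnudi and Konnov proved solvability of feasible mixed complementarity problems (MCPs) whose cost mapping is a sum of compositions of quasi-diagonal upper Z-mappings with diagonal monotone mappings, all of Kakutani type. We ask whether these problems still have least solutions. They need not, and the only obstruction is a common jump, that is, a value of one variable at which two of the diagonal mappings are multi-valued. For bounded boxes and common jumps confined to one variable, we determine exactly which sets occur as feasible sets. For affine outer mappings, we find a condition on their columns which is necessary and sufficient for a least solution to exist for all bounded boxes, constant terms and diagonal mappings. For affine outer and piecewise linear diagonal mappings, solvability is decidable in polynomial time under this condition or without common jumps, whereas a single common jump makes it NP-complete.

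*Key words and phrases:* Mixed complementarity problem, Z-mappings, least element, meet semilattice, NP-completeness.

## 1. Introduction and Preliminaries

Let
$$D=\{x\in R^n \mid a_i\le x_i\le b_i,\ i=1,\dots,n\},\qquad -\infty<a_i<b_i\le+\infty,$$
and let $G$ be a multi-valued mapping from $D$ to $R^n$. The *mixed complementarity problem* asks for $x\in D$ and $g\in G(x)$ such that, for every $i$,
$$g_i\ge0 \text{ if } x_i=a_i,\qquad g_i=0 \text{ if } a_i<x_i<b_i,\qquad g_i\le0 \text{ if } x_i=b_i. \tag{1}$$
Every solution belongs to the *feasible set*
$$Q=\{x\in D\mid \exists g\in G(x):\ g_i\ge0 \text{ whenever } x_i<b_i\}.$$
Vectors are compared componentwise, $x\wedge y$ denotes their componentwise minimum (meet), and $e^i$ is the $i$-th unit vector.

A basic feature of complementarity problems with continuous Z-mappings is that $Q$ is closed under meets. If $Q$ is nonempty, it has a least element, which solves the problem and minimizes every isotone function over the solution set; see Cottle and Veinott [6] and Tamir [12].

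Allevi, Gnudi and Konnov [1], following Konnov [10, 11], considered the much wider class
$$G(x)=\sum_{s=1}^l F^{(s)}\circ H^{(s)}(x), \tag{2}$$
where the $F^{(s)}$ are of Z type and the $H^{(s)}$ are diagonal and monotone. Their Gauss-Seidel algorithm finds a solution below any given point of $Q$. However, the least element property is stated in [1], with reference to [11], only for $G=F\circ H+V$. This is the case $l=2$ with $H^{(2)}$ the identity. It is natural to ask what becomes of this property for the general sum (2).

**Example 1.** Let $D=R^3_+$, let $\sigma(0)=[0,1]$ and $\sigma(\xi)=\{1\}$ for $\xi>0$, and put
$$G(x)=\{(u+v-1,\ x_2-u,\ x_3-v)\mid u,v\in\sigma(x_1)\}.$$
This has the form (2) with $H^{(1)}(x)=H^{(2)}(x)=\sigma(x_1)\times\{x_2/2\}\times\{x_3/2\}$ and
$$F^{(1)}(h)=(h_1-1,\,h_2-h_1,\,h_3),\qquad F^{(2)}(h)=(h_1,\,h_2,\,h_3-h_1).$$
The solutions are the points $(0,u,v)$ with $u,v\in[0,1]$ and $u+v\ge1$. None of them is least.

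In Section 2 we show that such a failure is always caused by a common jump of two of the $H^{(s)}$. We also characterize the feasible sets when $D$ is bounded and only one variable has common jumps. Section 3 gives an exact criterion for affine $F^{(s)}$ and a finite algorithm for piecewise linear data. In Section 4 we show that, even for such data, one common jump makes it NP-complete to decide whether $Q\neq\emptyset$, which is the hypothesis of the convergence theorem in [1].

## 2. Properties of the Feasible Set

We use the terminology of [1].

**Definition 1.** A multi-valued mapping $F$ from a rectangle in $R^n$ to $R^n$ is called

(a) a *K-mapping* if it is upper semicontinuous with nonempty convex compact values;

(b) *quasi-diagonal* if $F(h)=\prod_iF_i(h)$, and *diagonal* if $F(h)=\prod_iF_i(h_i)$;

(c) an *upper Z-mapping* if, whenever $h'\ge h''$ and $g'\in F(h')$, some $g''\in F(h'')$ satisfies $g''_i\ge g'_i$ for all $i$ with $h'_i=h''_i$.

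Throughout the paper, *each $H^{(s)}$ is a diagonal monotone K-mapping on $D$, and each $F^{(s)}$ is a quasi-diagonal upper Z- and K-mapping on a rectangle containing $H^{(s)}(D)$.*

Put
$$W_i(\xi)=\prod_{s=1}^lH_i^{(s)}(\xi)\subset R^l,\qquad f_i^{(s)}(h)=\max F_i^{(s)}(h).$$
By monotonicity, if $\xi<\xi'$, then every point of the box $W_i(\xi)$ lies below every point of $W_i(\xi')$. The upper Z property says that $f_i^{(s)}$ is non-increasing in $h_j$ for $j\ne i$. By quasi-diagonality, $x\in Q$ if and only if there are $h^{(s)}\in H^{(s)}(x)$ with
$$\sum_{s=1}^l f_i^{(s)}(h^{(s)})\ge0\quad\text{whenever } x_i<b_i. \tag{3}$$
We call such a family $h$ a *certificate* of $x$ and write $h_i=(h_i^{(1)},\dots,h_i^{(l)})\in W_i(x_i)$.

The set $Q$ is closed, since K-mappings are locally bounded and have closed graphs. It is bounded from below, so each of its points lies above a minimal element. Theorem 1 of [1] states that, under our assumptions, for every $\tilde x\in Q$ there is a solution $x^*\le\tilde x$. Hence *the minimal elements of $Q$ are exactly the minimal solutions*. In particular, a least solution exists if and only if $Q$ has a least element. This is the case when $Q$ is nonempty and closed under meets.

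**Definition 2.** (a) A number $\xi\in[a_i,b_i)$ is a *common jump* of the $i$-th variable if $H_i^{(s)}(\xi)$ is not a singleton for at least two indices $s$. The set of these numbers, which is at most countable, is denoted by $C_i$.

(b) An index $i$ *influences* an index $j\ne i$ if some $F_j^{(s)}$ depends on its $i$-th argument.

**Theorem 1.** *Let $x,y\in Q$, and suppose that each index in*
$$E=\{i\mid x_i=y_i\in C_i\}$$
*influences at most one other index. Then $x\wedge y\in Q$. In particular, this holds if $E=\emptyset$.*

*Proof.* Let $h$ and $k$ be certificates of $x$ and $y$. If $x_i=b_i$, replace $h_i$ by the least point of $W_i(b_i)$. This preserves (3), since the $i$-th inequality is not required and the other left-hand sides do not decrease. Treat $k$ in the same way.

For $i\notin E$ the vectors $(x_i,h_i)$ and $(y_i,k_i)$ are now comparable. If $x_i\neq y_i$, this follows from monotonicity, and otherwise they differ in at most one entry. Give $i$ the label $x$ if $(x_i,h_i)\le(y_i,k_i)$, and the label $y$ otherwise.

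For $i\in E$, pass from $i$ to the index it influences, and continue in this way while the current index is in $E$. If an index outside $E$ is reached, give $i$ its label. Otherwise give $i$ the label $x$. Thus, if $i\in E$ influences $j$, then $i$ and $j$ have the same label.

Put $z=x\wedge y$. Let $p_i=h_i$ for indices labelled $x$, and $p_i=k_i$ for the others. Then $p_i\in W_i(z_i)$ for all $i$. Let $z_j<b_j$, and suppose that $j$ has the label $x$. Then $z_j=x_j$, $p_j=h_j$, and $p_i\le h_i$ for every $i$ which influences $j$. Therefore
$$\sum_s f_j^{(s)}(p^{(s)})\ge\sum_s f_j^{(s)}(h^{(s)})\ge0.$$
The same argument applies to the label $y$, so $p$ is a certificate of $z$. ■

**Corollary 1.** *Suppose that $Q\ne\emptyset$.*

(a) *If $x^*$ is any minimal solution and $y\in Q$, then either $x^*\le y$, or $x_i^*=y_i\in C_i$ for some $i$.*

(b) *If every $i$ with $C_i\neq\emptyset$ influences at most one other index, then a least solution exists. This covers all problems without common jumps and all problems with $n\le2$.*

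Part (b) contains the result for $F\circ H+V$ quoted above, and Example 1 shows that "one" cannot be replaced by "two". By part (a), every minimal solution lies below all feasible points outside at most $n$ hyperplanes. We now show that, when the box is bounded and the common jumps belong to one variable, Theorem 1 describes the order structure of $Q$ completely.

**Theorem 2.** *Let $D$ be bounded, let $C\subset[a_1,b_1)$ be at most countable, and let $S\subseteq D$. The following assertions are equivalent.*

(a) *$S$ is the feasible set of an MCP (1), (2) with $C_1\subseteq C$ and $C_2=\dots=C_n=\emptyset$.*

(b) *$S$ is compact, $b\in S$, and $x\wedge y\in S$ for all $x,y\in S$, except possibly when $x_1=y_1\in C$.*

(c) *$S$ is both the feasible set and the solution set of an MCP as in* (a) *with $l=2$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 1. Assume (b).

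*Construction.* Enumerate $C=\{c_1,c_2,\dots\}$ and put
$$J^-(\xi)=\xi+\sum_{c_m<\xi}2^{-m},\qquad J^+(\xi)=\xi+\sum_{c_m\le\xi}2^{-m},$$
$$J(\xi)=[J^-(\xi),J^+(\xi)],\qquad J(\xi;t)=(1-t)J^-(\xi)+tJ^+(\xi).$$
Then $J$ is a monotone K-mapping with pairwise disjoint values, and it is multi-valued exactly on $C$. Let
$$H^{(1)}(x)=H^{(2)}(x)=J(x_1)\times\{x_2\}\times\dots\times\{x_n\}.$$
Every nonempty compact metric space is a continuous image of the Cantor set [9, Theorem 4.18]. So there are a compact set $T\subset(0,1)$ and a continuous surjection $\pi:T\to S$. Let $\Lambda\subset R^3$ be the closure of
$$\bigl\{\bigl(t,\ J(\pi_1(t);t),\ J(\pi_1(t);1-t)\bigr)\mid t\in T\bigr\}. \tag{4}$$
For $\lambda=(t,w^{(1)},w^{(2)})\in\Lambda$ we have $w^{(s)}\in J(\pi_1(t))$. Put
$$k^{(s)}(\lambda)=(w^{(s)},\pi_2(t),\dots,\pi_n(t)).$$
We say that $\lambda$ *covers* $h\in R^n$ *at* $(i,s)$ if $k^{(s)}(\lambda)\ge h$ with equality in the $i$-th component. Let $\varepsilon_1^{(1)}=1$, $\varepsilon_1^{(2)}=-1$, and $\varepsilon_i^{(s)}=-\varepsilon_1^{(s)}$ for $i>1$. Define $F^{(s)}(h)=\prod_i[-2,f_i^{(s)}(h)]$, where
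$$f_i^{(s)}(h)=\max\Bigl(\{-2\}\cup\bigl\{\varepsilon_i^{(s)}t\mid (t,w^{(1)},w^{(2)})\in\Lambda\text{ covers }h\text{ at }(i,s)\bigr\}\Bigr).$$
Since $\Lambda$ is compact, $f_i^{(s)}$ is upper semicontinuous. It is also bounded, and non-increasing in $h_j$ for $j\ne i$. Hence our standing assumptions hold.

If $x=\pi(t)$ and $\lambda$ is the corresponding point of (4), then the vectors $k^{(s)}(\lambda)$ form a certificate of $x$, because each sum in (3) is at least $t-t=0$. Thus $S\subseteq Q$. Each feasible point is a solution, since we may take $g_i=0$ if $x_i<b_i$ and $g_i=-4$ otherwise. It remains to prove that $Q\subseteq S$.

*The inclusion $Q\subseteq S$.* Let $z\in Q$ have a certificate $h$, and put $I=\{i\mid z_i<b_i\}$. For $i\in I$, neither term in (3) equals $-2$. So the two maxima are attained at some $\lambda_i,\lambda_i'\in\Lambda$, for $s=1,2$ respectively. Their first entries $t_i,t_i'$ satisfy
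$$t_1\ge t_1'\ \text{ if }1\in I,\qquad t_i\le t_i'\ \text{ for } i\in I\setminus\{1\}. \tag{5}$$
Both $\pi(t_i)$ and $\pi(t_i')$ lie above $z$ and have the $i$-th coordinate $z_i$. Hence $z$ is the meet of $b$ and any choice of one of these two points for each $i\in I$.

If $z_1\notin C$, we form this meet step by step, beginning with a point whose first coordinate is $z_1$. By (b) we never leave $S$, so $z\in S$.

Now let $z_1=c\in C$, so that $1\in I$. Take any $\lambda=(t,w^{(1)},w^{(2)})\in\Lambda$ with $\pi_1(t)=c$. Approximating it by points of (4) and passing to a subsequence, we see that it is of one of three kinds:

- *regular*: $w^{(1)}=J(c;t)$ and $w^{(2)}=J(c;1-t)$;
- *upper*: $w^{(1)}=w^{(2)}=J^+(c)$, and $\pi(t)$ lies in the closure $S^+$ of $\{x\in S\mid x_1>c\}$;
- *lower*: $w^{(1)}=w^{(2)}=J^-(c)$, and $\pi(t)$ lies in the closure of $\{x\in S\mid x_1<c\}$.

Suppose that $\lambda_1$ or $\lambda_1'$ is lower. Approximate the corresponding point $\pi(t_1)$ or $\pi(t_1')$ by points $y\in S$ with $y_1<c$. By (b), the successive meets of $y$ with the points $\pi(t_i)$, $i\in I\setminus\{1\}$, lie in $S$. In the limit we obtain $z\in S$.

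Otherwise we have
$$h_1^{(1)}\ge J(c;t_1)>J^-(c),\qquad h_1^{(2)}\ge J(c;1-t_1')>J^-(c). \tag{6}$$
Let $i\in I\setminus\{1\}$, and suppose that neither $\pi(t_i)$ nor $\pi(t_i')$ is in $S^+$. Then both points have first coordinate $c$, and $\lambda_i,\lambda_i'$ are not upper. By (6) and the covering inequalities they are not lower either. So they are regular, and the same inequalities give $t_i\ge t_1$ and $t_i'\le t_1'$. Together with (5), this yields
$$t_1\le t_i\le t_i'\le t_1'\le t_1,$$
whence $\pi(t_i)=\pi(t_1)$. Consequently $z$ is the meet of $\pi(t_1)$ and finitely many points of $S^+$. By (b) and closedness, the set $\{x\in S\mid x_1=c\}$ is stable under meets with points of $S^+$. Thus $z\in S$. ■

**Corollary 2.** *Let $D$ be bounded and $a_1\le c<b_1$. For every compact $K\subseteq\{x\in D\mid x_1=c\}$, the set $K\cup\{b\}$ is the solution set of an MCP (1), (2) with $l=2$ and a single common jump.*

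We do not characterize the feasible sets when several variables have common jumps.

## 3. Least Solutions for Affine Outer Mappings

In this section
$$G(x)=q+\sum_{s=1}^lA^{(s)}H^{(s)}(x), \tag{7}$$
where the $A^{(s)}$ are Z-matrices, that is, their off-diagonal entries are nonpositive. The diagonal entries may have either sign. If $A^{(s)}_{ii}>0$, we define the *normalized column*
$$c^{(s),i}=A^{(s)}e^i/A^{(s)}_{ii}.$$

**Definition 3.** Let $\xi\in[a_i,b_i)$. An index $s$ is *active* at $(i,\xi)$ if $A_{ii}^{(s)}>0$ and $H_i^{(s)}(\xi)$ is not a singleton. The number $\xi$ is a *conflict* of the $i$-th variable if $c^{(s),i}$ and $c^{(r),i}$ are incomparable for some active $s$ and $r$.

Every conflict is a common jump. For given $(i,\xi)$, order the indices $s$ so that the active ones come first. If $\xi$ is not a conflict, arrange them so that their normalized columns are non-increasing. Let $R_i(\xi)$ be the polygonal line which goes from the least to the greatest point of $W_i(\xi)$ by raising the coordinates one at a time in this order. The set $R_i(\xi)$ is totally ordered.

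**Lemma 1.** *Let $x\in Q$ have a certificate $h$. If $x_i<b_i$ is not a conflict, then $h_i$ can be replaced by a point of $R_i(x_i)$ so that $h$ remains a certificate.*

*Proof.* We use the exchange argument of the continuous knapsack problem. For an inactive $s$, either $h_i^{(s)}$ cannot vary or $A^{(s)}e^i\le0$. So we may lower $h_i^{(s)}$ to its minimum without decreasing any component of $g=q+\sum_sA^{(s)}h^{(s)}$.

Suppose that $h_i$ is still not on $R_i(x_i)$. Then the first active $s$ with $h_i^{(s)}$ below its maximum precedes the last active $r$ with $h_i^{(r)}$ above its minimum. Raise $h_i^{(s)}$ by $\delta/A_{ii}^{(s)}$ and lower $h_i^{(r)}$ by $\delta/A_{ii}^{(r)}$, with the largest admissible $\delta$. This adds $\delta(c^{(s),i}-c^{(r),i})\ge0$ to $g$. After finitely many exchanges we reach $R_i(x_i)$. ■

**Theorem 3.** *For Z-matrices $A^{(1)},\dots,A^{(l)}$ the following assertions are equivalent.*

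(a) *For each $i$, the normalized columns $c^{(s),i}$ with $A_{ii}^{(s)}>0$ are pairwise comparable.*

(b) *For all $D$, $q$ and $H^{(1)},\dots,H^{(l)}$, the feasible set of MCP (1), (7) is closed under meets.*

(c) *For all bounded $D$ and all $q$ and $H^{(1)},\dots,H^{(l)}$, MCP (1), (7) has a least solution.*

*Moreover, the feasible set of any individual MCP (1), (7) without conflicts is closed under meets.*

*Proof.* Suppose that there are no conflicts, and let $x,y\in Q$. By Lemma 1 we can choose certificates with $h_i,k_i\in R_i(x_i)$ whenever $x_i=y_i<b_i$. Then, in the proof of Theorem 1, the vectors $(x_i,h_i)$ and $(y_i,k_i)$ are comparable for every $i$. Labelling all indices by this comparison, we obtain $x\wedge y\in Q$ as before. This proves the last assertion and the implication (a)⇒(b). Since $b\in Q$ for bounded $D$, (b) implies (c).

Suppose that (a) fails for $c=c^{(s),i}$ and $c'=c^{(r),i}$. Then $c_j>c_j'$ and $c_k<c_k'$ for some $j,k$, both different from $i$. Take $D=[0,1]^n$ and
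$$H_i^{(s)}=\sigma/A_{ii}^{(s)},\qquad H_i^{(r)}=\sigma/A_{ii}^{(r)},\qquad q=-(c\wedge c'),$$
with $\sigma$ as in Example 1. Let all other components of the diagonal mappings be zero. If $x_i=0$, then
$$G(x)=\{q+uc+vc'\mid u,v\in[0,1]\}.$$
Let $y$ be the indicator vector of $\{m\mid c_m<c'_m\}$, and $y'$ that of $\{m\mid c_m>c_m'\}$. The choices $(u,v)=(1,0)$ and $(0,1)$ show that $y,y'\in Q$. Since $y\wedge y'=0$, a least element of $Q$ would have to be $0$. But $0\in Q$ requires $u+v\ge1$ in row $i$, and
$$(u+v-1)c_j-v(c_j-c_j')\ge0$$
in row $j$. As $c_j\le0$, this gives $v=0$. Row $k$ gives $u=0$ in the same way, a contradiction. So (c) fails. ■

Condition (a) holds, for example, if the matrices differ only in their diagonals. It fails for the two matrices of second differences along the axes of a planar grid. Our proof of its necessity uses finite upper bounds.

We now assume that the data are *piecewise linear*: the graph of each $H_i^{(s)}$ is a polygonal line with finitely many links. Let $\Gamma_i$ consist of the points $(\xi,w)$ with $a_i\le\xi<b_i$ and $w\in R_i(\xi)$, together with $(b_i,\min W_i(b_i))$ if $b_i$ is finite. This is a polygonal line along which all coordinates are non-decreasing. Parametrize it by $t_i$, $0\le t_i\le T_i$, affinely on each link and with the vertices at consecutive integers. Here $T_i=+\infty$ if $b_i=+\infty$. Let $m$ be the total number of links of $\Gamma_1,\dots,\Gamma_n$.

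The vector $t$ determines $x(t)\in D$ and $h^{(s)}(t)\in H^{(s)}(x(t))$, and $x_i(t)<b_i$ if and only if $t_i<T_i$. Put
$$\Phi(t)=q+\sum_sA^{(s)}h^{(s)}(t),\qquad P=\{t\mid \Phi_i(t)\ge0\text{ whenever }t_i<T_i\}.$$
Then $\Phi$ is continuous and affine on each product of links, and $\Phi_i$ is non-increasing in $t_j$ for $j\ne i$.

The following method applies Chandrasekaran's pivoting scheme [4] link by link. For the related problem of minimal clearing states in financial networks with piecewise linear payments, a polynomial algorithm was given by Besting, Hoefer and Huth [3]. The new ingredient here is the choice of the lines $\Gamma_i$.

**Algorithm (Pivoting).** Start with $t=0$.

*Step 1.* Set $B=\emptyset$. For $t_i<T_i$, let the $i$-th column of $M$ be the right derivative of $\Phi$ with respect to $t_i$ at $t$.

*Step 2.* If $t\in P$, stop and return $x(t)$. Otherwise choose $k$ with $t_k<T_k$ and $\Phi_k(t)<0$. Set $d_k=1$, $d_B=-M_{BB}^{-1}M_{Bk}$, and $d_i=0$ for the other indices.

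*Step 3.* Let $\theta^*$ be the least $\theta>0$ at which either (i) a coordinate of $t+\theta d$ reaches its next vertex, or (ii) $\Phi_k(t+\theta d)=0$. If there is no such number, set $\theta^*=+\infty$ and stop. Otherwise replace $t$ by $t+\theta^*d$.

*Step 4.* If (i) occurred, round every coordinate of $t$ down to a vertex and go to Step 1. Otherwise add $k$ to $B$ and go to Step 2.

Let $Q^0$ be the set of feasible points none of whose coordinates is a conflict.

**Theorem 4.** *For MCP (1), (7) with piecewise linear data, the algorithm stops after solving at most $n(m+1)$ linear systems. If it stops in Step 2, it returns a solution lying below every point of $Q^0$. If it stops in Step 3, then $Q^0=\emptyset$. In particular, for rational data without conflicts, it finds the least solution or shows that no solution exists, in polynomial time.*

*Proof.* We claim that, at each entry to Step 2, $\Phi_B(t)=0$, the matrix $M_{BB}$ is a nonsingular M-matrix, and $t\le p$ for all $p\in P$. This is true initially. Assume it at some entry. Then $k\notin B$, $d\ge0$ and $(Md)_B=0$, so $\Phi_B$ remains zero during the step.

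If $k$ is added to $B$, then the Schur complement $(Md)_k$ is positive. The enlarged matrix is a Z-matrix with positive leading principal minors, hence a nonsingular M-matrix. Recall that all principal submatrices of such a matrix have nonnegative inverses [5].

Fix $p\in P$. Take $0\le\theta<\theta^*$ with $t_k+\theta\le p_k$, and put $t'=t+\theta d$ and $z=p\wedge t'$. The set $N=\{i\mid p_i<t_i'\}$ is contained in $B$, and $t\le z\le t'$. If $N\neq\emptyset$, then
$$0\le\Phi_N(p)\le\Phi_N(z)=M_{NN}(z-t')_N.$$
This gives $(z-t')_N\ge0$, which is impossible. Hence $t'\le p$. If $\theta=p_k-t_k$ were less than $\theta^*$, we would get $0\le\Phi_k(p)\le\Phi_k(t')<0$. So $\theta^*\le p_k-t_k$, and $t+\theta^*d\le p$ by continuity. Rounding down preserves this inequality, and the claim follows. We have also shown that a stop in Step 3 implies $P=\emptyset$.

Each return to Step 1 advances some coordinate by one link, and at most $n$ systems are solved between consecutive visits. This gives the bound. At each entry to Step 2, the coordinates outside $B$ are at vertices and $t_B$ solves $\Phi_B(t)=0$. So all numbers have polynomial size.

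At a stop in Step 2, $t$ is the least element of $P$. Therefore $\Phi_i(t)\le0$ whenever $t_i>0$, since otherwise $t_i$ could be decreased. Thus $x(t)$ and $g=\Phi(t)$ satisfy (1). Finally, by Lemma 1 and the first paragraph of the proof of Theorem 1, every point of $Q^0$ equals $x(p)$ for some $p\in P$. The remaining assertions follow, since $x(\cdot)$ is isotone. ■

## 4. Computational Complexity

We now show that the last assertion of Theorem 4 cannot be extended to problems with even one conflict, unless P = NP.

Two related hardness results are known. Choosing optimal payment priorities at all the nodes of a financial network is NP-hard [2], and so is finding the least fixed point of a succinctly described monotone function [7]. In our problems the data are explicit, and only one variable has a multi-valued component, at one point. The reduction combines two standard devices: iteration of the tent map (see e.g. [13]) and the double-rail representation of negation in monotone circuits [8].

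**Theorem 5.** *Consider MCPs (1), (7) with rational piecewise linear data, $l=2$, and exactly one common jump.*

(a) *It is NP-complete to decide whether there is a solution with $x_n=0$.*

(b) *It is NP-complete to decide whether $Q\ne\emptyset$, or equivalently, whether a solution exists.*

(c) *For $D=[0,2]^n$, it is coNP-hard to decide whether a least solution exists.*

*Assertions* (a) *and* (b) *hold even if $D=R^n_+$ and both matrices are lower triangular M-matrices with unit diagonal and off-diagonal entries in $\{0,-1,-2\}$.*

*Proof.* Each set $\{(\xi,w)\mid w\in W_i(\xi)\}$ is a union of explicitly given polyhedra. Once we guess, for each $i$, one of these polyhedra and one of the alternatives in (1), the problem becomes a system of linear inequalities. So the problems in (a) and (b) are in NP.

Take a 3-CNF formula in the variables $X_0,\dots,X_{N-1}$, with three distinct variables in each clause. The variables of the MCP are, in this order: $x_1$; pairs $y_k,y_k'$ for $0\le k\le 2N-2$; one variable $w_j$ for each clause; and $x_n$. With the literal $X_r$ we associate $y_{2r}$, and with its negation $y'_{2r}$. Let $L_j$ be the set of the three variables associated with the literals of the $j$-th clause.

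Put $H_1^{(1)}=H_1^{(2)}=2\sigma$. For every other variable, let the two diagonal components be
$$\alpha(\xi)=\min\{\xi,1\},\qquad\beta(\xi)=\max\{\xi-1,0\}.$$
With $u,v\in2\sigma(x_1)$, define the rows corresponding to the variables above as follows:
$$\begin{aligned}
&u+v-2,\qquad y_0-u,\qquad y_0'-v,\\
&y_{k+1}-2\alpha(y_k)-2\alpha(y_k')+2,\qquad y_{k+1}'-2\beta(y_k)-2\beta(y_k'),\\
&w_j-2\sum_{\xi\in L_j}\alpha(\xi)+5,\qquad x_n-\sum_jw_j.
\end{aligned} \tag{8}$$
Since $\xi=\alpha(\xi)+\beta(\xi)$, this mapping has the form (7) with matrices of the stated kind. Its only common jump is $x_1=0$.

Let $\tau(y)=2\min\{y,2-y\}$ on $[0,2]$. We have
$$2\alpha(y)+2\alpha(2-y)-2=\tau(y),\qquad 2\beta(y)+2\beta(2-y)=2-\tau(y).$$
For $t\in[0,2]$ define a point $\hat x(t)$ by
$$x_1=0,\quad y_k=\tau^k(t),\quad y_k'=2-\tau^k(t),\quad w_j=\max\Bigl\{0,\,2\sum_{\xi\in L_j}\alpha(\xi)-5\Bigr\},\quad x_n=\sum_jw_j.$$
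It is a solution on $R^n_+$, with $u=t$ and $v=2-t$. Conversely, let $x$ be feasible with some $u,v$. Then $v\ge2-u$, and induction along the rows of (8) gives $x\ge\hat x(u)$, because $\alpha$ and $\beta$ are non-decreasing.

Suppose that the formula is unsatisfiable. Given $t$, declare $X_r$ true if and only if $\tau^{2r}(t)<1$. At $\hat x(t)$, the variable associated with each false literal has $\alpha=1$. Some clause is violated, so its variable $w_j$ equals $1$. Thus $\hat x_n(t)\ge1$ for all $t$.

Suppose that a satisfying assignment exists. The map $\tau^2$ sends each of the intervals $[0,1/2]$ and $[3/2,2]$ affinely onto $[0,2]$. Hence there is a nondegenerate interval of values $t$ for which $\tau^{2r}(t)$ lies in the first interval when $X_r$ is true, and in the second when it is false. For these $t$, the variable associated with each true literal has $\alpha\le1/2$. So all $w_j$ vanish and $\hat x_n(t)=0$. This proves (a).

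For (b), replace $H_n^{(1)}$ and $H_n^{(2)}$ by zero. The last row becomes $-\sum_jw_j$, so $Q\ne\emptyset$ if and only if the formula is satisfiable.

For (c), return to (8), take $D=[0,2]^n$, and subtract $8\alpha(x_n)$ from every row except the last. Both matrices remain Z-matrices. As $\hat x_i(t)\le2$ for $i<n$, the same induction shows that every feasible $x$ satisfies $x_i\ge\hat x_i(u)$ for $i<n$. (If $x_1=2$, then $u=v=2$, so again $v\ge2-u$.) In particular, $y_0+y_0'\ge2$ on $Q$.

If the formula is unsatisfiable, then $x_n\ge1$ on $Q$. All rows except the last are then negative, which forces $x_i=2$ for $i<n$. The last row now forces $x_n=2$. So $b$ is the only solution.

If the formula is satisfiable, then $\hat x(t)$ is a solution for at least two values $t<t'$. Any common lower bound of these two solutions has $y_0+y_0'\le t+2-t'<2$, and so is infeasible. Hence a least solution exists exactly when the formula is unsatisfiable. ■

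Diagonal dominance does not remove the difficulty in (a) and (b). Multiplying the $i$-th row and the mappings $H_i^{(s)}$ by $\varepsilon^i$, where $\varepsilon>0$, leaves the solutions unchanged and replaces $A^{(s)}_{ij}$ by $\varepsilon^{i-j}A^{(s)}_{ij}$. Both triangular matrices can therefore be taken arbitrarily close to the identity.
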